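# Quadratic Width Suffices for Training Deep ResNet, and Very Deep ResNet Needs Less

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yu, Chen and Liu proved that gradient descent trains a deep ReLU residual network (ResNet) on $n$ separated samples once the width is of order $n^{24}$. Later work lowered the exponent to $8$ for this model and to $5$ for feedforward networks, at a polynomial cost in the depth. We prove that width $\tilde O(n^2)$ suffices, with only logarithmic dependence on the depth. The architecture, the initialization and the algorithm are unchanged, and the data are worst-case. The number of iterations falls to $\tilde O(n)$, and the same bounds hold for stochastic gradient descent with any batch size. When the depth exceeds roughly $n^{3/2}$, we lower the width further to $\tilde O(n^{3/2})$. The main step shows that a small change of the weights cannot flip activations in the worst possible way for many samples at once.

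## 1 Introduction

Gradient descent fits the training data of a wide ReLU network although the loss is neither convex nor smooth. The usual explanation is that the weights stay near their random initial values, where the Jacobian of the network is well conditioned [Du et al., 2019, Allen-Zhu et al., 2019].

Zhang et al. [2019] carried out this analysis for a ResNet whose residual branches are scaled by a small factor $\tau$. Their width requirement is nearly free of the depth $L$, but it is a polynomial of degree 24 in the sample size $n$. The table compares it with later bounds. Here $\delta$ is the separation of the inputs, $d$ is the output dimension, and logarithms are omitted.

| Work | Network | Width | Iterations |
|---|---|---|---|
| Zhang et al. [2019] | ResNet, $\tau\lesssim 1/(L\log m)$ | $\max\{L,\ dn^{24}\delta^{-8}\}$ | $n^6\delta^{-2}$ |
| Zhang et al. [2022] | ResNet, $\tau\lesssim 1/(\sqrt L\log m)$ | $dn^8L^7\delta^{-4}$ | $n^2\delta^{-1}$ |
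| Zou and Gu [2019] | feedforward | $dn^8L^{12}\delta^{-4}$ | $n^2L^2\delta^{-1}$ |
| Guo et al. [2024] | feedforward | $dn^5L^{15}\delta^{-4}$ | $n^2L^2\delta^{-1}$ |
| Theorem 1 | ResNet, $\tau\le 1/L$ | $dn^2\delta^{-4}\min\{\delta^{-1},n^2\}$ | $n\delta^{-1}$ |
| Theorem 3 | ResNet, $\tau\le 1/L$, $L\gtrsim n^{3/2}\delta^{-3}$ | $d^2n^{3/2}\delta^{-12}$ | $n\delta^{-3}$ |

The earlier proofs in the table treat one sample at a time. Moving the weights by $R$ can flip a fraction $R^{2/3}$ of the activations of a sample, and this worst case is then charged to all $n$ samples. Even with the sharp kernel eigenvalue, that accounting gives width $n^4$. This leads to the question we study:

*Can one change of the weights be the worst possible change for all samples simultaneously?*

We show that it cannot, and draw three consequences.

- Width $\tilde O(n^2)$ suffices for gradient descent at every depth, throughout the range of $\tau$ considered by Zhang et al. [2019].
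- The same width and the same number of iterations, up to logarithms, suffice for stochastic gradient descent with one sample per step.
- Very deep ResNets can be trained at the subquadratic width $\tilde O(n^{3/2})$.

Technically, we replace the factor $nR^{2/3}$ in the squared perturbation of the Jacobian by $nR^2\delta^{-3}+R^{2/3}$. Each pre-activation contains a small Gaussian component that is independent across samples, while all samples share the same weight change. A change-of-measure argument turns this into a joint bound on the flips. A self-bounding inequality then carries the bound through all layers.

### 1.1 Related works

The closest works are Zhang et al. [2019] and its journal version [Zhang et al., 2022]. The latter allows larger $\tau$ than we do. For two-layer ReLU networks, Song and Yang [2019] obtain width $\tilde O(n^4\lambda_0^{-4})$, where $\lambda_0$ is the least eigenvalue of the limiting kernel. Song [2026] shows that $\lambda_0$ has worst-case order $\delta/\sqrt{\log n}$. Our exponent of $n$ is therefore also below this two-layer bound.

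Smaller widths are known in other settings. Munteanu et al. [2022] reach $n^2\lambda_0^{-2}$ for two layers with a coupled initialization. Nguyen [2021] reaches linear width with a specially scaled initialization and a trained output layer. Oymak and Soltanolkotabi [2020] and Razborov [2022] obtain better bounds for shallow networks on well-spread inputs. Gulcu [2019] studies linear width for ResNets with smooth activations. These results do not cover the present model on worst-case data.

Several ideas in our proofs come from earlier work.

- Bounds on Gaussian matrices acting on sparse vectors are central to Allen-Zhu et al. [2019].
- The change of measure is the one behind PAC-Bayes margin bounds [Langford and Shawe-Taylor, 2002].
- Bounding kernel eigenvalues through Hadamard powers appears in Oymak and Soltanolkotabi [2020] and Nguyen and Mondelli [2020]. For one ReLU layer, the order $\delta^3/\log^{3/2}n$ in Lemma 2 is due to Becchetti et al. [2026]. We extend it to residual layers using the rotation argument of Kindler et al. [2018].
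- The optimization arguments follow Oymak and Soltanolkotabi [2019] and, for stochastic gradients, the aiming condition of Liu et al. [2023].

### 1.2 Paper Organization

Section 2 fixes the model. Section 3 states the results and derives Theorem 1 from three estimates on the Jacobian. Section 4 proves those estimates, and Section 5 concludes. The appendices prove two lemmas and Theorems 2 and 3.

## 2 Model and Notations

We use the network of Zhang et al. [2019], with depth $L\ge2$, width $m$ and $\phi(t)=\max\{t,0\}$:

- Input layer: $h_0=\phi(Ax)$.
- Residual layers: $h_l=\phi(g_l)$, where $g_l=h_{l-1}+\tau W_lh_{l-1}$, for $1\le l<L$.
- Fully-connected layer: $h_L=\phi(g_L)$, where $g_L=W_Lh_{L-1}$.
- Output layer: $y=Bh_L\in\mathbb R^d$.

At initialization all entries are independent. Those of $A$ and $W_l$ are $\mathcal N(0,2/m)$, and those of $B$ are $\mathcal N(0,2/d)$. The trained parameters are $W=(W_1,\dots,W_L)$. Throughout, $0<\tau\le1/L$.

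**Assumption 1.** There are $n\ge2$ samples with $\|x_i\|=1$ and $\|y_i^*\|\le1$. For some $\delta\in(0,1]$, we have $\|x_i\pm x_{i'}\|\ge\delta$ whenever $i\ne i'$.

Zhang et al. take their data assumption from Allen-Zhu et al. [2019], where the inputs are unit vectors with last coordinate $1/\sqrt2$. Under that normalization the condition on $x_i+x_{i'}$ is automatic.

Indices $i$ refer to samples, $j$ to neurons, and $a,k,l$ to layers. The diagonal matrix $D_{i,l}$ has entries $\mathbf 1\{g_{i,l,j}\ge0\}$. We call these entries *gates*, and call a gate *closed* if it is $0$. The matrix $H_l\in\mathbb R^{m\times n}$ has columns $h_{i,l}$.

Let $r_i(W)=Bh_{i,L}-y_i^*$, and let $J_i(W)$ be its Jacobian as computed by back-propagation. Stacking over samples gives $r(W)$ and $J(W)$. The objective is
$$F(W)=\sum_iF_i(W)=\tfrac12\|r(W)\|^2,\qquad \nabla F=J^\top r .$$
Along a line segment every pre-activation is continuous and piecewise polynomial. On a piece where it vanishes identically, the value of its gate does not affect the derivative. Hence
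$$r(W')-r(W)=\bar J\,(W'-W),\qquad \bar J=\int_0^1J\big(W+t(W'-W)\big)\,dt. \tag{1}$$

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for linear maps. For tuples, $\|V\|_F^2=\sum_l\|V_l\|_F^2$. We write $\mathcal B(R)=\{W:\|W-W^{(0)}\|_F\le R\}$ and $\Lambda=\log(mL)$.

The letters $c,C$ denote positive absolute constants that may change between lines. The symbol $\lesssim$ hides such a constant, and $\tilde O$ hides a factor $C\Lambda^C$. "With high probability" (w.h.p.) means with probability at least $1-e^{-c\Lambda^2}$. Since $m$ is large, we may intersect $(mL)^{O(1)}$ such events.

## 3 Main Result

In the following theorems, $C_0$ is a sufficiently large absolute constant, $c_0$ is a sufficiently small one, and $\epsilon\in(0,1)$.

**Theorem 1.** Suppose that Assumption 1 holds and
$$m\ \ge\ C_0\,d\,n^2\delta^{-4}\min\{\delta^{-1},n^2\}\,\Lambda^{C_0}. \tag{2}$$
Then w.h.p. gradient descent with learning rate $\eta=c_0d/(nm)$ reaches $F\le\epsilon$ within
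$$T=O\Big(\frac{n\sqrt{\log n}}{\delta}\,\log\frac{n\Lambda^2}{\epsilon}\Big)$$
iterations.

**Remark 1.** Up to logarithms, both (2) and $T$ improve on every earlier row of the table, for all $n,\delta,d$ and $L$.

**Remark 2.** The width does not depend on $\epsilon$. The condition $m\ge L$ of Zhang et al. [2019] is no longer needed.

The stochastic method requires no additional width.

**Theorem 2.** Under the hypotheses of Theorem 1, let $1\le b\le n$ and iterate
$$W^{(t+1)}=W^{(t)}-\eta\,\frac nb\sum_{i\in S_t}\nabla F_i(W^{(t)}),\qquad \eta=\frac{c_0d}{nm\Lambda^2},$$
where the $S_t$ are independent uniform $b$-subsets of $[n]$. Then w.h.p. $F(W^{(T)})\le\epsilon$ for some $T=\tilde O(n\delta^{-1}\log(e/\epsilon))$.

For very deep networks the width can be subquadratic.

**Theorem 3.** Suppose that Assumption 1 holds and
$$\tau^2L\le\frac{\delta^3}{C_0\,n^{3/2}\Lambda^{C_0}},\qquad m\ge C_0\,d^2n^{3/2}\delta^{-12}\Lambda^{C_0}.$$
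Then w.h.p. gradient descent with $\eta=c_0d/(nm)$ reaches $F\le\epsilon$ within $\tilde O(n\delta^{-3}\log(e/\epsilon))$ iterations.

The first condition holds for every $\tau\le1/L$ once $L\ge C_0n^{3/2}\delta^{-3}\Lambda^{C_0}$. In this regime the last hidden layer supplies most of the gradient. Theorem 3 has larger powers of $d$ and $1/\delta$ than Theorem 1.

### 3.1 Proof's High-level Idea

Linear convergence needs a Jacobian that is well conditioned and changes little during each step.

**Lemma 1.** Let $\mu,\beta>0$, $\eta\le1/(2n\beta^2)$ and $R\ge3\|r(W^{(0)})\|/\mu$. Suppose that every $W\in\mathcal B(R)$ satisfies:

1. $\|J_i(W)\|\le\beta$ for all $i$.
2. $J(W)J(W)^\top\succeq\mu^2I$.
3. If $F(W)\le F(W^{(0)})$, then $\|J(\tilde W)-J(W)\|\le\mu/4$ for all $\tilde W\in\mathcal B(R)$ on the segment from $W$ to $W-\eta\nabla F(W)$.

Then gradient descent satisfies $F(W^{(t)})\le(1-\eta\mu^2)^tF(W^{(0)})$.

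*Proof.* Consider a step inside $\mathcal B(R)$ that starts with $F\le F(W^{(0)})$, and let $r^+$ be the new residual. By (1) and $\|\nabla F\|\ge\mu\|r\|$,
$$\|r^+\|^2\le\|r\|^2-2\eta\Big(\|\nabla F\|^2-\frac\mu4\|r\|\|\nabla F\|\Big)+\eta^2n\beta^2\|\nabla F\|^2\le\|r\|^2-\eta\|\nabla F\|^2 .$$
This gives the contraction. It also gives $\eta\|\nabla F\|\le2(\|r\|-\|r^+\|)/\mu$, so the steps taken so far have total length at most $2\|r(W^{(0)})\|/\mu$. The next step has length at most $\eta\sqrt n\beta\|r\|\le\|r\|/(2\mu)$. By induction every step stays in $\mathcal B(R)$. ∎

### 3.2 Proof Roadmap

Assume (2). We verify the hypotheses of Lemma 1 through three estimates.

**Theorem 4 (gradient upper bound).** W.h.p. $\|r(W^{(0)})\|\lesssim\Lambda\sqrt n$, and $\|J_i(W)\|\le\beta:=C\sqrt{m/d}$ for all $i$ and $W\in\mathcal B(1)$. The part of $J_i(W)$ belonging to the residual layers has norm at most $\tau\sqrt L\,\beta$.

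**Theorem 5 (gradient lower bound).** W.h.p.
$$J(W^{(0)})J(W^{(0)})^\top\succeq4\mu^2I,\qquad \mu^2:=\frac{c\,m\delta}{d\sqrt{\log n}} .$$

The third estimate is the source of the improvement. Put
$$\Xi(R)=\min\big\{nR^2\delta^{-3}+R^{2/3},\ nR^{2/3}\big\}+\frac nm .$$

**Theorem 6 (semi-smoothness).** Fix $R\in(0,1]$. W.h.p. every $W\in\mathcal B(R)$ satisfies
$$\|J(W)-J(W^{(0)})\|^2=\tilde O\Big(\frac md\,\Xi(R)+n\Big).$$

**Proof of Theorem 1.** Take $R=C\Lambda\sqrt n/\mu$, with $C$ so large that $R\ge100\|r(W^{(0)})\|/\mu$. Then $R^2=\tilde O(nd/(m\delta))$, and $R\le1$ by (2).

Up to logarithms, $nR^2\delta^{-3}+R^{2/3}$ is at most $\delta$ when $m\ge dn^2\delta^{-5}$. Likewise $nR^{2/3}$ is at most $\delta$ when $m\ge dn^4\delta^{-4}$. The remaining terms in Theorem 6 need only $m\ge dn/\delta$. For large $C_0$ we therefore obtain
$$\|J(W)-J(W^{(0)})\|\le\mu/8\qquad\text{for all }W\in\mathcal B(R). \tag{3}$$
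Together with Theorems 4 and 5, this verifies the hypotheses of Lemma 1. Finally, $\eta\mu^2\gtrsim\delta/(n\sqrt{\log n})$ and $F(W^{(0)})\lesssim n\Lambda^2$. ∎

## 4 Proofs of Theorems and Critical Lemmas

We use four standard inequalities.

- **Gaussian matrices** [Vershynin, 2012]. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$.
- **Matrix Chernoff** [Tropp, 2012]. Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $K$, with mean $\succeq\nu I$. It is $\succeq\nu I/2$ with probability at least $1-pe^{-\nu/(8K)}$.
- **Vector Bernstein** [Pinelis, 1994]. Consider a sum of independent centered Euclidean vectors of norm at most $K$, with total variance $\sigma^2$. Its norm is $\lesssim\sigma t+Kt^2$ with probability at least $1-2e^{-t^2}$.
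- **Change of measure** (Donsker–Varadhan). For bounded measurable $X$, standard Gaussian $\zeta$, any $s>0$ and any $V$,
$$\mathbb E\,X(V+s\zeta)\le\log\mathbb E\,e^{X(s\zeta)}+\frac{\|V\|_F^2}{2s^2}. \tag{4}$$

In this section unmarked quantities are taken at initialization, and primes refer to a point $W'\in\mathcal B(R)$ with $R\le1$.

W.h.p. $\|W_l\|\lesssim1$, $\|B\|\lesssim\sqrt{m/d}$ and $\|h_{i,0}\|\asymp1$. Since $\tau L\le1$, it follows that
$$\|h'_{i,l}\|\lesssim1,\qquad\|h'_{i,l}-h_{i,l}\|\lesssim\tau\sqrt L\,R\quad(l<L),\qquad\|g'_{i,L}-g_{i,L}\|\lesssim R. \tag{5}$$

Fix a sample and omit its index. For a direction $V$ and diagonal matrices $0\preceq\hat D_l\preceq I$, define
$$\hat v_0=0,\qquad\hat p_l=W_l\hat v_{l-1}+V_lh_{l-1}\quad(l\le L),\qquad\hat v_l=\hat D_l(\hat v_{l-1}+\tau\hat p_l)\quad(l<L). \tag{6}$$
When $\hat D=D$ we write $v_l,p_l$. Thus $J_i(W^{(0)})V=BD_Lp_L$. For $\|V\|_F\le1$, induction gives
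$$\|\hat v_l\|\lesssim\tau\sqrt L\le L^{-1/2},\qquad\|\hat p_l\|\lesssim\pi_l(V):=\|V_l\|_F+L^{-1/2},\qquad\sum_l\pi_l(V)\le2\sqrt L. \tag{7}$$

### 4.1 Critical Lemmas at Initialization

The features are linearly independent in a quantitative sense. This will provide the independent Gaussian component of each sample.

**Lemma 2.** Let $\lambda=c\delta^3/\log^{3/2}n$. Under (2), w.h.p. the following holds for all $0\le l<L$. We have $H_l^\top H_l\succeq\lambda I$ and $\|h_{i,l}\|\asymp1$, and the cosine between any two distinct columns of $H_l$ lies in $[0,1-c\delta^2]$.

The proof is in Appendix A. Next, a Gaussian matrix maps a vector of small $\ell_1$ norm to a nearly flat vector.

**Lemma 3.** Let $M$ be an $m\times m$ matrix with $\|M\|\le1$.

(a) If $M$ is independent of $W_l$, then w.h.p. every $y$ admits a decomposition $W_lMy=y^\flat+y^\sharp$ with
$$\|y^\flat\|_\infty\lesssim\Lambda\|y\|/\sqrt m,\qquad\|y^\sharp\|\lesssim\Lambda\|y\|_1/\sqrt m .$$

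(b) If $M$ is independent of $B$, then w.h.p. every unit vector $u$ admits a decomposition $MB^\top u=y^\flat+y^\sharp$ with $\|y^\flat\|_\infty\lesssim\Lambda/\sqrt d$ and $\|y^\sharp\|\lesssim1$.

*Proof.* By a union bound, w.h.p. every $q\times q$ submatrix of $W_lM$ has norm at most $C\Lambda\sqrt{q/m}$, for all $q$. Sort the entries of $y$ by magnitude and cut them into blocks of size $q$. The norms of the blocks sum to at most $\|y\|+\|y\|_1/\sqrt q$. So for every set $Q$ of size $q$,
$$\|(W_lMy)_Q\|\le C\Lambda\big(\sqrt q\,\|y\|+\|y\|_1\big)/\sqrt m .$$
Let $Q$ be the set of entries of $W_lMy$ exceeding $2C\Lambda\|y\|/\sqrt m$ in magnitude. The first term on the right is then at most half of the left side. Taking $y^\sharp=(W_lMy)_Q$ proves (a).

For (b), w.h.p. any $q$ rows of $MB^\top$ form a matrix of norm at most $C(\Lambda\sqrt{q/d}+1)$. The same thresholding applies. ∎

We now come to the main counting lemma. It limits how much a direction $V$ can concentrate on neurons whose pre-activations are near zero.

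Fix a starting layer $a\in[L]$. Let $I(a)=\{a,\dots,L-1\}$ if $a<L$, and let $I(L)=\{L\}$. Put $\tau_l=\tau$ for $l<L$ and $\tau_L=1$. A triple $(i,l,j)$ with $l\in I(a)$ is *alive* if $g_{i,k,j}\ge0$ for all $a\le k<l$.

The *probes* of the triple are the following linear functionals of $V$:
$$\sqrt L\,(W_av_{i,a-1})_j,\qquad(V_ah_{i,a-1})_j,\qquad\text{and, if }a<L,\quad\frac1{\sqrt L}\sum_{k=k_0}^l(p_{i,k})_j\quad(1\le k_0\le l).$$
Given four directions of norm at most $1$, let $w_{i,l,j}$ be the maximum of $m^{-1/2}$ and the absolute values of these probes at the four directions. For $\rho>0$ define
$$\mathcal E_{i,a}=\frac1{\sqrt m}\sum_{j=1}^m\max\big\{w_{i,l,j}:\ l\in I(a),\ (i,l,j)\text{ alive},\ |g_{i,l,j}|\le\tau_l\,\rho\,w_{i,l,j}\big\},$$
where an empty maximum is $0$.

**Lemma 4.** Assume (2), and fix $a$ and $\rho$. W.h.p., simultaneously for all choices of the four directions,
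$$\sum_i\mathcal E_{i,a}^2=\tilde O(\Xi(\rho)).$$

The proof is in Appendix B.

### 4.2 Critical Lemmas after Perturbation

Fix $W'\in\mathcal B(R)$ and a sample. Let $Z_a$ be the set of neurons whose first closed gate in $I(a)$ occurs at different layers for $W^{(0)}$ and $W'$. If there is no closed gate, that layer is taken to be $\infty$.

Call $\hat D$ *intermediate* if it agrees with $D$ wherever $D$ and $D'$ agree. For such gates and $\|V\|_F\le1$, define
$$E=\frac1{\sqrt{mL}}\sum_{a<L}\|(\hat p_a)_{Z_a}\|_1,\qquad E^{\rm top}=\frac1{\sqrt m}\|(\hat p_L)_{Z_L}\|_1 .$$
By (7), $E\lesssim1$.

The quantity $E$ controls the effect of changing the residual gates. For $a\le k<L$, put $P_{k,a}=D_k\cdots D_a$ and $\hat P_{k,a}=\hat D_k\cdots\hat D_a$. These diagonal matrices agree outside $Z_a$. Hence the vectors
$$f_k=\tau\sum_{a\le k}(\hat P_{k,a}-P_{k,a})\hat p_a\qquad\text{satisfy}\qquad\|f_k\|\lesssim L^{-1/2},\quad\|f_k\|_1\le\sqrt{m/L}\;E. \tag{8}$$

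Since $\hat v_k=\tau\sum_{a\le k}\hat P_{k,a}\hat p_a$, the vectors $e_k=\hat v_k-v_k-f_k$ obey
$$e_k=D_k\big((I+\tau W_k)e_{k-1}+\tau W_kf_{k-1}\big).$$
Solving this recursion gives
$$\hat v_l-v_l=\sum_{k\le l}M_{l,k}f_k,\qquad\sum_{k\le l}\|M_{l,k}\|\lesssim1. \tag{9}$$
Here $M_{l,l}=I$, and for $k<l$,
$$M_{l,k}=\tau\big[D_l(I+\tau W_l)\cdots D_{k+2}(I+\tau W_{k+2})\big]D_{k+1}W_{k+1}.$$
These matrices depend only on the initial layers up to $l$. In particular, they are independent of $W_{l+1}$ and $B$.

Apply Lemma 3(a) to each term of $\hat p_l-p_l=W_l(\hat v_{l-1}-v_{l-1})$. For all $l\le L$ we obtain
$$\hat p_l=p_l+y_l^\flat+y_l^\sharp,\qquad\|y_l^\flat\|_\infty\lesssim\frac{\Lambda}{\sqrt{mL}},\qquad\|y_l^\sharp\|\lesssim\frac{\Lambda E}{\sqrt L}. \tag{10}$$

**Lemma 5.** Fix $R\in(0,1]$. W.h.p., for all $W'\in\mathcal B(R)$, all $\|V\|_F\le1$ and all intermediate gates,
$$\sum_i\Big(\frac{E_i^2}L+(E_i^{\rm top})^2\Big)=\tilde O(\Xi(R)).$$

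*Proof.* **Step 1: the change of the pre-activations.** Let $U=(W'-W^{(0)})/R$. Choose intermediate gates $\hat D^0$ with $h_l'-h_l=\hat D_l^0(g_l'-g_l)$. A superscript $0$ marks quantities built from $\hat D^0$ and the direction $U$.

The change in the branch output is
$$\Delta_l:=W_l'h_{l-1}'-W_lh_{l-1}=W_l(h_{l-1}'-h_{l-1})+RU_lh_{l-1}' .$$
For $l<L$ we also have $h_l'-h_l=\hat D^0_l(h_{l-1}'-h_{l-1}+\tau\Delta_l)$. This is recursion (6), with $RU_lh'_{l-1}$ in place of $V_lh_{l-1}$. By linearity and (5),
$$\|\Delta_l/R-\hat p_l^0\|\lesssim R\,\pi_l(U). \tag{11}$$

For $l<L$, a coordinate of $g_l'-g_l$ equals $\tau\sum_{k\le l}\omega_k(\Delta_k)_j$ with weights $0\le\omega_1\le\dots\le\omega_l=1$. By summation by parts, its magnitude is at most $\tau\max_{k_0}|\sum_{k=k_0}^l(\Delta_k)_j|$.

For the starting layer $a$, we use Lemma 4 with the directions $U$, $V$, and their $a$-th components normalized to unit norm. A zero component is left as zero. Then (10) and (11) give
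$$|g'_{l,j}-g_{l,j}|\lesssim\tau\sqrt L\,R\,(\Lambda w_{l,j}+\xi_j)\quad(a\le l<L),\qquad|g'_{L,j}-g_{L,j}|\lesssim R\,(\Lambda w_{L,j}+\xi_j^{\rm top}).$$
The vector $\xi$ is $L^{-1/2}\sum_{k<L}\big(|y_k^{\sharp,0}|+|\Delta_k/R-\hat p_k^0|\big)$, with entrywise absolute values. Similarly, $\xi^{\rm top}=|y_L^{\sharp,0}|+|\Delta_L/R-\hat p_L^0|$. They satisfy
$$\|\xi\|\lesssim\Lambda E^0+R,\qquad\|\xi^{\rm top}\|\lesssim\Lambda E^0/\sqrt L+R.$$

**Step 2: exceptional neurons.** Let $K\ge1$ be an absolute constant, fixed in Step 3. Let $Q$ be the set where $\xi_j>K\Lambda/\sqrt m$, and define $Q^{\rm top}$ in the same way from $\xi^{\rm top}$. Then
$$\sqrt{|Q|/m}\lesssim(E^0+R)/K,\qquad\sqrt{|Q^{\rm top}|/m}\lesssim E^0/\sqrt L+R. \tag{12}$$
Put $Z_a^*=Z_a\setminus Q$ for $a<L$, and $Z_L^*=Z_L\setminus Q^{\rm top}$.

For $j\in Z_a^*$, consider the first $l\in I(a)$ at which either network has a closed gate in coordinate $j$. The triple is alive, and exactly one of the two gates is closed. Therefore
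$$|g_{l,j}|\le|g'_{l,j}-g_{l,j}|\le\tau_l\rho_aw_{l,j},$$
where $\rho_a=CK\Lambda\sqrt LR$ for $a<L$ and $\rho_L=CK\Lambda R$. Define $\mathcal E_a$ using this $\rho_a$.

The first two probes give $|(p_a)_j|\le\pi_a(V)w_{l,j}$. Hence
$$|Z_a^*|\le m\,\mathcal E_a,\qquad\|(p_a)_{Z_a^*}\|_1\le\pi_a(V)\sqrt m\,\mathcal E_a . \tag{13}$$
The same holds for the direction $U$.

**Step 3: the self-bounding inequality.** Let
$$\bar{\mathcal E}=L^{-1/2}\sum_{a<L}\big(\pi_a(U)+\pi_a(V)\big)\mathcal E_a .$$
Its coefficients are at least $1/L$, sum to at most $4$, and do not depend on the sample.

Bound the contribution of $Q$ to $E$ by Cauchy–Schwarz, (7) and (12). Bound the contribution of $Z_a^*$ by (10) and (13). This gives
$$E\le\frac CK(E^0+R)+C\Lambda\bar{\mathcal E}+C\Lambda E\sqrt{\bar{\mathcal E}},$$
with $C$ independent of $K$. Since $E\lesssim1$, the last term is at most $E/4+O(\Lambda^2\bar{\mathcal E})$.

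Take $K=4C$. The same inequality holds with $E^0$ in place of $E$, and then yields $E^0\lesssim R+\Lambda^2\bar{\mathcal E}$. Substituting back gives $E\lesssim R+\Lambda^2\bar{\mathcal E}$. The same splitting at the last layer gives
$$E^{\rm top}\lesssim R+\Lambda\mathcal E_L+(E^0+\Lambda E)/\sqrt L .$$

Finally, $\Xi(tR)\le t^2\Xi(R)$ for $t\ge1$. Lemma 4 and the triangle inequality therefore give $\sum_i\bar{\mathcal E}_i^2=\tilde O(L\,\Xi(R))$ and $\sum_i\mathcal E_{i,L}^2=\tilde O(\Xi(R))$. As $nR^2\le\Xi(R)$, the lemma follows. ∎

### 4.3 Proofs of Theorems

**Proof of Theorem 4 (Gradient Upper Bound).** By (5), the bounds (7) remain valid when the weights, features and gates are those of any point of $\mathcal B(1)$. Multiplying by $\|B\|$ gives both bounds on $J_i$. At initialization $B$ is independent of $h_{i,L}$, so w.h.p. $\|Bh_{i,L}\|\lesssim\Lambda$ for all $i$. ∎

**Proof of Theorem 5 (Gradient Lower Bound).** Condition on the layers below $L$ and assume the conclusion of Lemma 2. Let $G=H_{L-1}^\top H_{L-1}$. Let $B_j$ be column $j$ of $B$, and let $S_j=\mathrm{diag}_i(\mathbf 1\{g_{i,L,j}\ge0\})$. Keeping only the last layer,
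$$JJ^\top\succeq\sum_{j=1}^m(S_jGS_j)\otimes B_jB_j^\top\,\mathbf 1\{\|B_j\|\le C\}.$$
The summands are independent and have norm $O(n)$. For large $C$, the truncated matrix $B_jB_j^\top$ has mean $\succeq I/d$.

The $(i,i')$ entry of $\mathbb E\,S_jGS_j$ is $\|h_{i,L-1}\|\|h_{i',L-1}\|\,\kappa(t_{ii'})$. Here $t_{ii'}$ is the cosine between the two features, and
$$\kappa(t)=\frac t4+\frac{t\arcsin t}{2\pi}=\frac t4+\sum_{q\ge1}c_qt^{2q},\qquad c_q\asymp q^{-3/2}.$$
All Hadamard powers of $(t_{ii'})$ are positive semidefinite. Those of order at least $C\delta^{-2}\log n$ are $\succeq I/2$ by Gershgorin's theorem. Summing their coefficients gives $\mathbb E\,S_jGS_j\succeq c\delta I/\sqrt{\log n}$. Matrix Chernoff and (2) complete the proof. ∎

**Proof of Theorem 6 (Semi-smoothness).** Fix $W'\in\mathcal B(R)$ and $\|V\|_F\le1$, and take $\hat D=D'$.

In the computation of $J_i(W')V$, replace the weights and features by their initial values while keeping the gates. By (5) and (7), this changes the result by $O(R\sqrt{m/d})$. The new value is $BD_L'\hat p_L$.

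For any unit $u\in\mathbb R^d$, equation (9) gives
$$u^\top B(D_L'\hat p_L-D_Lp_L)=\langle B^\top u,(D_L'-D_L)\hat p_L\rangle+\sum_{k<L}\langle M_{L-1,k}^\top W_L^\top D_LB^\top u,\ f_k\rangle .$$
Apply Lemma 3(b) to the left vector in each inner product. Pair its flat part with the $\ell_1$ norm of the right vector, and its remainder with the Euclidean norm. Using (8) and (9), we obtain
$$\|(J_i(W')-J_i(W^{(0)}))V\|\lesssim\Lambda\sqrt{m/d}\,\big(E_i^{\rm top}+E_i/\sqrt L+R\big)+1 .$$
Square, sum over $i$, and apply Lemma 5. ∎

## 5 Conclusion

Counting activation flips jointly over the samples lowers the width in the convergence theorem of Zhang et al. [2019] from $n^{24}$ to $\tilde O(n^2)$. For very deep networks it lowers the width to $\tilde O(n^{3/2})$. We do not claim that either exponent is optimal, and our argument does not reach linear width. It also uses $\tau L\le1$ to sum the residual branches in absolute value, so it does not give quadratic width at the larger scale $\tau\asymp1/\sqrt L$.

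## References

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

L. Becchetti, M. Russo, and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

T. C. Gulcu. Stronger convergence results for deep residual networks: network width scales linearly with training data size. arXiv:1911.04351, 2019.

Y. Guo, S. Li, and G. Lerman. The effect of Leaky ReLUs on the training and generalization of overparameterized networks. *AISTATS*, 2024.

G. Kindler, N. Kirshner, and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel Journal of Mathematics*, 2018.

J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

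A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. *ICML*, 2022.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021.

Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

A. Razborov. Improved convergence guarantees for shallow neural networks. arXiv:2212.02323, 2022.

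Z. Song. Preprint on the least eigenvalue of the ReLU derivative Gram matrix, 2026. Cited as described in Remark 4.7 of Becchetti et al. [2026].

Z. Song and X. Yang. Over-parametrization for learning and generalization in two-layer neural networks. arXiv:1906.03593, 2019.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 2012.

H. Zhang, D. Yu, W. Chen, and T.-Y. Liu. Training over-parameterized deep ResNet is almost as easy as training a two-layer network. arXiv:1903.07120v1, 2019.

H. Zhang, D. Yu, M. Yi, W. Chen, and T.-Y. Liu. Stabilize deep ResNet with a sharp scaling factor $\tau$. *Machine Learning*, 2022.

D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. *NeurIPS*, 2019.

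## A Proof of Lemma 2

We first study a model with independent neurons, and then couple it to the network.

**Step 1: separation in the independent model.** Let $\Sigma$ be the Gram matrix of the inputs. Define $z_l\in\mathbb R^n$ and $\bar G_l=\mathbb E\,z_lz_l^\top$ by
$$z_0=\phi(\gamma_0),\qquad z_l=\phi(z_{l-1}+\tau\gamma_l),$$
where $\gamma_0\sim\mathcal N(0,2\Sigma)$ and $\gamma_l\sim\mathcal N(0,2\bar G_{l-1})$ are independent. Unrolling the recursion gives
$$z_{l,i}=\max\Big\{z_{0,i}+\tau\sum_{k=1}^l\gamma_{k,i},\ \ \max_{1\le a\le l+1}\tau\sum_{k=a}^l\gamma_{k,i}\Big\}. \tag{14}$$

By induction, all coordinates of $z_l$ have the same law. Their second moment is at most $(1+2\tau^2)^l\lesssim1$. It is at least $1$, by Jensen's inequality and (14).

Fix $i\ne i'$ and put $s=\|x_i-x_{i'}\|\in[\delta,2]$. Since $\phi$ is $1$-Lipschitz, $\mathbb E(z_{l,i}-z_{l,i'})^2\lesssim s^2$. By Doob's inequality, there is a constant $C_1$ such that the following holds with probability at least $1/2$. Every sum of $\tau\gamma_{k,i}$ or $\tau\gamma_{k,i'}$ over consecutive $k\ge1$ has magnitude at most $C_1$, and every such sum of their differences has magnitude at most $C_1s$.

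Independently, with probability at least $c$, we have $\gamma_{0,i}\ge4C_1$ and $\gamma_{0,i}-\gamma_{0,i'}\ge2C_1s$. This uses that the two Gaussian variables are nonnegatively correlated.

On both events, (14) gives $z_{l,i}-z_{l,i'}\ge C_1s$. Therefore $\mathbb E(z_{l,i}-z_{l,i'})^2\gtrsim\delta^2$, and the normalized off-diagonal entries of $\bar G_l$ lie in $[0,1-c\delta^2]$.

**Step 2: the least eigenvalue.** Let $\Gamma_i\in\mathbb R^{l+1}$ be the standardization of $(\gamma_{0,i},\dots,\gamma_{l,i})$. By (14), $z_{l,i}=\psi(\Gamma_i)$ for a single function $\psi$. This function is a maximum of linear forms and is $O(1)$-Lipschitz.

Expand $\psi$ in orthonormal Hermite polynomials, and let $\psi_q^2$ be the sum of its squared coefficients of degree $q$. The expansion writes $\bar G_l$ as a combination of Hadamard products of the correlation matrices of $\gamma_0,\dots,\gamma_l$, weighted by the squared coefficients.

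By Step 1 and Assumption 1, these correlation matrices have off-diagonal entries of magnitude at most $1-c\delta^2$. Every product is positive semidefinite. Those of degree at least $q_0^2$ are $\succeq I/2$, where $q_0=\lceil C\delta^{-1}\sqrt{\log n}\rceil$. Thus
$$\lambda_{\min}(\bar G_l)\ge\tfrac12\sum_{q\ge q_0^2}\psi_q^2 .$$

To bound this tail, let $\Gamma,\Gamma'$ be independent standard Gaussian vectors and put $\Gamma^t=\Gamma\cos t+\Gamma'\sin t$. With $\nu_q=(q+1)\psi_{q+1}^2$, define
$$\mathcal S(t)=\mathbb E\|\nabla\psi(\Gamma^t)-\nabla\psi(\Gamma)\|^2=2\sum_{q\ge1}\nu_q(1-\cos^qt).$$

For a smooth convex function with $O(1)$ gradient, differentiating along $\Gamma^t$ gives
$$\mathcal S(t)\lesssim t\,\mathbb E\|\nabla^2\psi\|_F\le t\,\mathbb E\,\mathrm{tr}\,\nabla^2\psi=t\,\mathbb E\langle\Gamma,\nabla\psi\rangle .$$
By mollification, the bound by the last expression holds for our $\psi$. Homogeneity gives $\langle\Gamma,\nabla\psi\rangle=\psi$, so $\mathcal S(t)\lesssim t$.

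For a lower bound, the first partial derivative of $\psi$ is $\sqrt2$ times the indicator that all partial sums of $\gamma_{0,i},\tau\gamma_{1,i},\dots,\tau\gamma_{l,i}$ are positive. This event has probability in $[c,1/2]$. After $p$ rotations by the angle $\pi/(2p)$ we reach an independent copy of $\Gamma$. A union bound over these rotations gives $\mathcal S(\pi/(2p))\gtrsim1/p$.

Consequently, for every integer $p\ge1$,
$$\sum_{q\ge1}\nu_q\min\{1,q/p^2\}\asymp1/p .$$
For an integer $K$, use the lower bound at $p=Kq_0$ and the upper bounds at $p=q_0$ and $p=K^2q_0$. They give
$$\sum_{q_0^2<q<K^4q_0^2}\nu_q\ge\frac c{Kq_0}-\frac C{K^2q_0}.$$
For a large constant $K$, it follows that $\sum_{q\ge q_0^2}\psi_q^2\gtrsim q_0^{-3}$. We fix the constant in $\lambda$ so that
$$\bar G_l\succeq16\lambda I\qquad(0\le l<L). \tag{15}$$
This conclusion does not involve the width.

**Step 3: coupling.** Put $\tilde H_0=H_0$. Given $\tilde H_{l-1}$, take a polar decomposition $\tilde H_{l-1}=O_{l-1}\tilde G_{l-1}^{1/2}$, where $O_{l-1}$ has orthonormal columns. Define
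$$\tilde H_l=\phi\big(\tilde H_{l-1}+\tau W_lO_{l-1}\bar G_{l-1}^{1/2}\big).$$
The matrix $W_lO_{l-1}$ has independent Gaussian entries and is independent of the past. So the rows of $\sqrt m\,\tilde H_l$ are independent copies of $z_l$.

The matrix $Y=\tilde G_l^{1/2}-\bar G_l^{1/2}$ solves $\bar G_l^{1/2}Y+Y\tilde G_l^{1/2}=\tilde G_l-\bar G_l$. Writing this equation in the eigenbases of the two matrices shows that
$$\|Y\|_F\le\|\bar G_l^{-1/2}(\tilde G_l-\bar G_l)\|_F .$$
The matrix on the right is a centered average of $m$ copies of $\bar G_l^{-1/2}z_lz_l^\top$.

The coordinates of $z_l$ are subgaussian. Truncation at $\|z_l\|\le C\Lambda\sqrt n$ therefore changes no summand w.h.p., and changes the mean by $e^{-c\Lambda^2}$. A truncated summand has norm $\tilde O(n/\sqrt\lambda)$ and second moment $\tilde O(n^2)$, since $\mathbb E\|\bar G_l^{-1/2}z_l\|^2=n$. Vector Bernstein gives $\|Y\|_F=\tilde O(n/\sqrt m)$ w.h.p.

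Comparing the two recursions,
$$\|H_l-\tilde H_l\|_F\le(1+C\tau)\|H_{l-1}-\tilde H_{l-1}\|_F+\tau\,\tilde O(n/\sqrt m).$$
Hence $\|H_l-O_l\bar G_l^{1/2}\|_F=\tilde O(n/\sqrt m)$. By (2), this is at most a small multiple of $\sqrt\lambda$, and so also of $\delta$. Step 1 and (15) now give the lemma. ∎

## B Proof of Lemma 4

**Step 1: an exponential inequality.** Let $g$ be Gaussian with any mean and standard deviation $\sigma$, and let $\theta\le\sigma/\Lambda$. Then
$$\mathbb P(|g|\le\theta)\le C\Lambda(\theta/\sigma)\,\mathbb P(g<0)+e^{-c\Lambda^2}.$$
This is immediate if the mean is negative or exceeds $\Lambda\sigma$. Otherwise the density on $[-\theta,\theta]$ is at most $e$ times its value at $0$, and the Mills ratio bound applies.

For a suitable constant $C_2$, whenever $\nu:=C_2\Lambda\theta/\sigma\le1$ we conclude that
$$\mathbb E\exp\big(\mathbf 1\{|g|\le\theta\}-\nu\mathbf 1\{g<0\}\big)\le1+2e^{-c\Lambda^2}. \tag{16}$$

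Write $W_l=W_l^++W_l^-$, where the halves are independent with $\mathcal N(0,1/m)$ entries. Call a random set $\mathcal T$ of alive triples *predictable* if it has two properties:

- Its triples in layer $l$ are determined by the earlier layers and $W_l^+$.
- It has no triples in layer $l$ unless $H_{l-1}^\top H_{l-1}\succeq\lambda I$.

Everything below also holds with $+$ and $-$ exchanged.

Condition on the earlier layers and $W_l^+$, and suppose that $H_{l-1}^\top H_{l-1}\succeq\lambda I$. The matrix $\tau_lW_l^-H_{l-1}$ is then distributed as a sum of two independent Gaussian matrices, the second with i.i.d. entries of standard deviation $\tau_l\sqrt{\lambda/m}$. Given the first as well, the variables $g_{i,l,j}$ are independent over both $i$ and $j$.

For $\alpha\ge1$, put $\theta_l=2\tau_l\rho\alpha/\sqrt m$ and $\nu=2C_2\Lambda\rho\alpha/\sqrt\lambda$. If $\nu\le1$, applying (16) layer by layer gives
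$$\mathbb E\,e^{X(\mathcal T)}\le2,\qquad X(\mathcal T):=\sum_{(i,l,j)\in\mathcal T}\big(\mathbf 1\{|g_{i,l,j}|\le\theta_l\}-\nu\mathbf 1\{g_{i,l,j}<0\}\big). \tag{17}$$
Each pair $(i,j)$ has at most one alive triple with $g_{i,l,j}<0$. The total amount subtracted in $X(\mathcal T)$ is thus at most $\nu$ times the number of pairs occurring in $\mathcal T$.

**Step 2: reduction to counts.** A probe of $(i,l,j)$ depends only on layers up to $l$, and it is affine in $W_l$. Split it into two *half-probes*: the functional obtained by replacing $W_l$ with $W_l^+$, and the remainder. Each involves only one half of $W_l$.

W.h.p. $\|W_l^\pm\|\lesssim1$ for all $l$. By (7) and the triangle inequality, for every $i$ and $V$,
$$\sum_j\ \max|\varphi(V)|^2\lesssim\|V\|_F^2, \tag{18}$$
where the maximum is over all $l\in I(a)$ and all half-probes $\varphi$ of $(i,l,j)$. In particular, each half-probe has norm $O(1)$.

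Let $\alpha$ range over the powers of two in $[1,C\sqrt m]$. Let $N_i(\alpha)$ count the neurons $j$ having an alive triple with $w_{i,l,j}\ge\alpha/\sqrt m$ and $|g_{i,l,j}|\le\theta_l$. Then
$$\mathcal E_{i,a}\le\sum_\alpha\frac{2\alpha}m\,N_i(\alpha). \tag{19}$$

For a single sample, w.h.p.
$$N_i(\alpha)=\tilde O\big(\min\{m/\alpha^2,\ m\rho\alpha+1\}\big). \tag{20}$$
The first bound follows from (18). For the second, apply (17) and Markov's inequality to all alive triples of sample $i$. As only one sample is involved, $\lambda$ may be replaced by the constant lower bound on $\|h_{i,l-1}\|^2$ from Lemma 2. If the resulting $\nu$ exceeds $1$, the bound is trivial.

**Step 3: a joint bound for many samples.** We claim that w.h.p., for all $S\subseteq[n]$, all $\alpha$ and all choices of directions,
$$\sum_{i\in S}N_i(\alpha)=\tilde O\Big(|S|\Big(\frac{m\rho}{\alpha\sqrt\lambda}+1\Big)+\frac m{\alpha^2}\Big). \tag{21}$$

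If $\nu>1$, this follows from $N_i(\alpha)\lesssim m/\alpha^2$. Assume $\nu\le1$. From all sets below we delete the layers where the eigenvalue condition fails. By Lemma 2, w.h.p. nothing is deleted.

For $\alpha=1$, apply (17) to all alive triples with $i\in S$. Markov's inequality and a union bound give $X\le\Lambda^2|S|$ for all $S$, which proves (21).

For $\alpha\ge2$, a counted triple has a half-probe of magnitude at least $\alpha/(2\sqrt m)$ at one of the four directions. It suffices to count the pairs arising from one direction $V$ and one type of half-probe, uniformly in $V$.

For a deterministic tuple $Y$, let $\mathcal T_S(Y)$ consist of the alive triples with $i\in S$ that have a half-probe of this type with $|\varphi(Y)|\ge\alpha/(4\sqrt m)$. This set is predictable.

Let $\zeta$ be an independent standard Gaussian tuple, and put $s=\alpha/(C\Lambda\sqrt m)$. By (17), Fubini's theorem, Markov's inequality and a union bound, w.h.p. over the initialization,
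$$\log\mathbb E_\zeta\,e^{X(\mathcal T_S(s\zeta))}\le\Lambda^2|S|\qquad\text{for all }S.$$
On this event, (4) gives, for every $\|V\|_F\le1$,
$$\mathbb E_\zeta\,X(\mathcal T_S(V+s\zeta))\le\Lambda^2|S|+C\Lambda^2m/\alpha^2 .$$

Except with probability $e^{-c\Lambda^2}$ over $\zeta$, all half-probes satisfy $|\varphi(s\zeta)|\le\alpha/(8\sqrt m)$. In that case $\mathcal T_S(V+s\zeta)$ contains every triple being counted. By (18), it also involves at most $C|S|m/\alpha^2$ pairs. So $X$ is at least the count minus $C\nu|S|m/\alpha^2$. In the exceptional case $X\ge-nm$, which contributes $O(1)$ to the expectation. This proves (21).

**Step 4: summation.** Let $N_*=\tilde O(m\rho/(\alpha\sqrt\lambda)+1)$ be the coefficient of $|S|$ in (21). Taking $S=\{i:N_i(\alpha)>N_*\}$ gives
$$\sum_i(N_i(\alpha)-N_*)_+=\tilde O(m/\alpha^2).$$
Combining this with (20),
$$\frac{\alpha^2}{m^2}\sum_iN_i(\alpha)^2=\tilde O\Big(\frac{n\rho^2}\lambda+\frac nm+\min\{\alpha^{-2},\rho\alpha\}\Big)=\tilde O\Big(\frac{n\rho^2}{\delta^3}+\frac nm+\rho^{2/3}\Big).$$
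Using (20) alone, the same quantity is $\tilde O(n\rho^{2/3}+n/m)$, because $\min\{\alpha^{-1},\rho\alpha^2\}\le\rho^{1/3}$. There are $O(\Lambda)$ values of $\alpha$, so (19) completes the proof. ∎

## C Proof of Theorem 2

Use $\mu,\beta,R$ and the event (3) from the proof of Theorem 1. Let $\Delta(W)$ be the Frobenius distance from $W$ to $\{F=0\}$.

**Distance to a solution.** We claim that
$$\Delta(W)\le\min\{\|r(W)\|/\mu,\ R/2\}\qquad\text{on }\mathcal B(R/4). \tag{22}$$
Suppose first that $\|r(W)\|\le\mu R/2$. Iterate $W\leftarrow W-J(W^{(0)})^\dagger r(W)$. By (1) and (3), each step shrinks the residual by a factor of at least $16$. The iterates stay in $\mathcal B(R)$ and converge to a zero within distance $\|r(W)\|/\mu$.

In particular, there is a zero $W^*$ with $\|W^*-W^{(0)}\|_F\le R/100$. Its existence proves (22) in the remaining case.

**One step.** Let $W\in\mathcal B(R/4)$, let $G$ be the stochastic gradient, and put $W^{\rm new}=W-\eta G$. Then
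$$\mathbb EG=J^\top r,\qquad\mathbb E\|G\|_F^2\le n\beta^2\|r\|^2,\qquad\|G\|_F\le n\beta^2\Delta(W).$$
For any zero $\bar W\in\mathcal B(R)$, equations (1) and (3) give
$$\mathbb E\|W^{\rm new}-\bar W\|_F^2\le\|W-\bar W\|_F^2-\tfrac32\eta\|r\|^2+\tfrac12\eta\mu\|r\|\,\|W-\bar W\|_F. \tag{23}$$
A nearest zero lies in $\mathcal B(R)$. Choosing it in (23) and using (22), we obtain
$$\mathbb E\Delta(W^{\rm new})^2\le\Delta(W)^2-\eta\|r\|^2\le(1-\eta\mu^2)\Delta(W)^2. \tag{24}$$
By Jensen's inequality and (22), also $\mathbb E\Delta(W^{\rm new})\le\Delta(W)-\eta\mu\|r\|/2$.

**The iterates stay in the ball.** Let $\Phi(W)=\|W-W^*\|_F^2+R\,\Delta(W)$. Combine the last inequality with (23) for $\bar W=W^*$, noting that $\|W-W^*\|_F\le R/2$. The expected increment of $\Phi$ is then at most $-\eta\|r\|^2$. The increment has magnitude at most $3R\eta\|G\|_F$.

Let $Y$ be the increment of $\Lambda^2\Phi/R^2$. Since $\eta n\beta^2\Lambda^2$ is a small constant, we have $|Y|\le1$ and $\mathbb EY^2\le-\mathbb EY$. Using $e^Y\le1+Y+Y^2$, we see that $\exp(\Lambda^2\Phi/R^2)$, stopped on leaving $\mathcal B(R/4)$, is a supermartingale.

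Initially $\Phi\le R^2/90$, whereas $\Phi\ge R^2/20$ outside $\mathcal B(R/4)$. By the maximal inequality, the probability of ever leaving is at most $e^{-c\Lambda^2}$.

**Conclusion.** Inside the ball, $F\le n\beta^2\Delta^2/2$. Moreover $n\beta^2\Delta(W^{(0)})^2\le m^{O(1)}$. By (24) and Markov's inequality, $T=C(\Lambda^2+\log(1/\epsilon))/(\eta\mu^2)$ iterations suffice. ∎

## D Proof of Theorem 3

Here we compare the Jacobians within one step, as Lemma 1 permits. Theorem 4, Lemma 3 and the bounds (5) and (15) remain valid, since their proofs do not use the quadratic width. Set
$$\mu^2=\frac{cm\lambda}d,\qquad R=\frac{C\Lambda\sqrt n}\mu,\qquad\theta=\frac{\lambda}{\Lambda^{C_1}\sqrt{nm}}.$$
We first choose the absolute constant $C_1$ large, and then $C_0$ much larger. The hypothesis on $m$ gives
$$R^2\le\delta^9n^{-1/2}\Lambda^{4-C_0}. \tag{25}$$

**Step 1: conditioning.** The rows of $\sqrt m\,H_0$ are independent copies of $z_0$. Truncate them as in Appendix A. Then (15) and matrix Chernoff give $H_0^\top H_0\succeq4\lambda I$ w.h.p.

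Unroll the residual layers as in (14). This bounds $|h_{i,L-1,j}-h_{i,0,j}|$ by the largest magnitude of a sum of consecutive terms $\tau(W_lh_{i,l-1})_j$. These terms are conditionally centered Gaussians, with variance $O(\tau^2/m)$ as long as $\|h_{i,l-1}\|\le C$. The martingale tail bound gives $\|h_{i,L-1}-h_{i,0}\|\lesssim\Lambda\tau\sqrt L$ w.h.p.

Together with (5) and the hypothesis on $\tau$, this shows that
$$H_{L-1}'^\top H_{L-1}'\succeq\lambda I\qquad\text{throughout }\mathcal B(R).$$

For each $i$, w.h.p. at least $m/4$ neurons satisfy $g_{i,L,j}\ge c/\sqrt m$ at initialization. The corresponding rows of $B^\top$ have least singular value $\gtrsim\sqrt{m/d}$. By (5), at most $CmR^2$ of these neurons are closed at $W'$. By Lemma 3(b), they carry at most $C(\Lambda^2mR^2/d+1)\|u\|^2$ of $\|B^\top u\|^2$.

Hence $\|D_{i,L}'B^\top u\|^2\gtrsim(m/d)\|u\|^2$ for all $u\in\mathbb R^d$. For any $u_1,\dots,u_n$, it follows that
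$$\Big\|\sum_iD_{i,L}'B^\top u_i\,h_{i,L-1}'^\top\Big\|_F^2\ge\lambda\sum_i\|D_{i,L}'B^\top u_i\|^2\ge\mu^2\sum_i\|u_i\|^2 .$$
This proves $J(W')J(W')^\top\succeq\mu^2I$ on $\mathcal B(R)$.

**Step 2: few pre-activations are near zero together.** Let $Z\in\{0,1\}^{n\times m}$ have entries
$$Z_{ij}=\mathbf 1\{|(W_L'h_{i,L-1})_j|\le\theta\},$$
where the features are the initial ones. We bound $\|Z\|$ uniformly over $W'\in\mathcal B(R)$.

Fix $S\subseteq[n]$ and $Q\subseteq[m]$, of sizes $p$ and $q$. Fix a dyadic multiple $\theta'\in[\theta,2]$ of $\theta$. For a deterministic matrix $Y$, let $X(Y)$ count the pairs in $S\times Q$ with $|((W_L+Y)h_{i,L-1})_j|\le2\theta'$.

Condition on the lower layers. As in Appendix B, these pre-activations contain independent Gaussian components of standard deviation $\sqrt{\lambda/m}$. Thus
$$\mathbb E\,e^{X(Y)}\le\exp\big(Cpq\,\theta'\sqrt{m/\lambda}\big).$$

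Take $s=\theta'/(C\Lambda)$. By Markov's inequality and a union bound over $S,Q,\theta'$, w.h.p.
$$\log\mathbb E_\zeta\,e^{X(s\zeta)}\le Cpq\,\theta'\sqrt{m/\lambda}+\Lambda^2(p+q).$$
With probability at least $1/2$ over $\zeta$, all entries of $s\zeta H_{L-1}$ have magnitude at most $\theta'$. Applying (4) with $V=W_L'-W_L$ gives
$$\sum_{S\times Q}Z_{ij}=\tilde O\big(pq\,\theta'\sqrt{m/\lambda}+R^2/\theta'^2+p+q\big).$$
Optimizing over $\theta'$ yields
$$\sum_{S\times Q}Z_{ij}=\tilde O\Big(pq\,\theta\sqrt{m/\lambda}+\big(pqR\sqrt{m/\lambda}\big)^{2/3}+p+q\Big). \tag{26}$$

W.h.p. each row of $Z$ also has at most $N_0=C(m^{3/2}\theta+mR^{2/3}+\Lambda^2)$ nonzero entries. Indeed, the Chernoff bound controls the number of initial pre-activations within $\theta+R^{2/3}/\sqrt m$ of zero. At most $CmR^{2/3}$ pre-activations can move by more than $R^{2/3}/\sqrt m$.

We may therefore replace the last term $q$ in (26) by $\min\{q,pN_0\}\le\sqrt{pqN_0}$.

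By the layer-cake decomposition, a nonnegative unit vector of dimension at most $m$ is a nonnegative combination of normalized indicator vectors, with total weight $O(\sqrt{\log m})$. Hence
$$\|Z\|\lesssim\Lambda\max_{S,Q}\frac1{\sqrt{pq}}\sum_{S\times Q}Z_{ij},$$
and so
$$\|Z\|^2=\tilde O\Big(\frac{nm^2\theta^2}\lambda+m\Big(\frac{nR^4}{\lambda^2}\Big)^{1/3}+mR^{2/3}+m^{3/2}\theta+n\Big). \tag{27}$$

**Step 3: one gradient step.** Let $W'\in\mathcal B(R)$ satisfy $F(W')\le F(W^{(0)})$. Let $\tilde W\in\mathcal B(R)$ lie on the gradient step from $W'$.

W.h.p. every column of $B$ has norm $O(\Lambda)$. Each row of the last weight matrix therefore moves by at most
$$C\eta\Lambda\sqrt n\,\|r(W')\|\lesssim d\Lambda^2/m .$$
By the hypothesis on $m$, this is a small multiple of $\theta$.

Each feature vector is within $C\tau\sqrt LR$ of its initial value. Consequently, apart from at most $C\tau^2LR^2/\theta^2$ neurons per sample, a last-layer gate can differ between $W'$ and $\tilde W$ only where $Z_{ij}=1$. The matrix $\tilde Z$ indicating all such differences satisfies
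$$\|\tilde Z\|^2\lesssim\|Z\|^2+n\tau^2LR^2/\theta^2 .$$

Split each $B^\top u_i$ by Lemma 3(b), and bound the flat parts row by row. This gives
$$\Big\|\sum_i(\tilde D_{i,L}-D_{i,L}')B^\top u_i\,h_{i,L-1}'^\top\Big\|_F^2\lesssim\Big(\frac{\Lambda^2\|\tilde Z\|^2}d+n\Big)\sum_i\|u_i\|^2 .$$
The change of the features is controlled by (5), and the residual part of the Jacobian by Theorem 4. Altogether,
$$\|J(\tilde W)-J(W')\|^2\lesssim\frac{\Lambda^2}d\Big(\|Z\|^2+\frac{n\tau^2LR^2}{\theta^2}\Big)+n+\frac{nm\,\tau^2L}d .$$

The two terms of (27) containing $\theta$ are at most $m\lambda\Lambda^{-C_1}$. For large $C_1$ their contribution is at most $\mu^2/32$. By (25) and the hypotheses on $\tau$ and $m$, all other terms together contribute at most $\mu^2/32$ once $C_0$ is large.

The hypotheses of Lemma 1 now hold, with $\eta\mu^2\gtrsim\lambda/n$. This proves Theorem 3. ∎
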